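# Spiking Sparse Coding with Slow Synapses: Tight Convergence Rates for Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spiking locally competitive algorithm (S-LCA) solves the Lasso with integrate-and-fire neurons coupled by exponentially decaying synapses. Its firing rates are known to converge for inhibitory networks, but the rate of convergence has remained open. We determine it for arbitrary signed dictionaries. At time $t$, the firing rate has objective gap $\mathcal O(\log t/t)$, and discarding the first half of the run improves this to $\mathcal O(1/t)$. If simultaneous spikes are absent or are processed one at a time, the constants do not involve the number of neurons or the conditioning of the dictionary. Both orders are attained in the worst case. On each fixed instance, however degenerate, both readouts are within $\mathcal O(1/t)$ of the solution set, and the second has gap $\mathcal O(1/t^2)$. These orders are exact whenever the solution is nonzero. Under a standard nondegeneracy condition, we also bound the constants for the second readout polynomially.

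## 1. Introduction

Sparse coding represents a signal by a few atoms of a dictionary. It is a model of sensory processing [15] and, in the form of the Lasso [21], a basic tool of statistical learning. The locally competitive algorithm (LCA) [17] computes the representation with a recurrent analog network that has one neuron per atom.

The spiking LCA (S-LCA) [18, 19] replaces the analog signals by spikes. Each neuron integrates its input current and fires at a threshold. Each spike injects an exponentially decaying current into the other neurons, and the solution is read from the firing rates. The method is a principal benchmark of the Loihi neuromorphic processor [6].

One difficulty in its analysis is that spikes are irreversible and have a fixed size. A second is that synapses are slow, so a neuron may fire before it has felt the full effect of earlier spikes. A third is that negatively correlated atoms excite each other, so the firing rates have no obvious bound. Such atoms are unavoidable when coefficients of both signs are allowed.

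Existing guarantees for S-LCA are asymptotic. Tang, Lin and Davies [20] proved convergence for nonnegative dictionaries, whose synapses are all inhibitory. Du et al. [7] allow excitation by using neuron models with capped firing rates, and also prove convergence in the limit. Chou, Chung and Lu [5, §1.4] point out that "there is no proof of convergence rate, and thus no explicit complexity bound of S-LCA." To our knowledge, this is still the case.

Rates are available for other networks. The analog LCA converges exponentially under conditioning assumptions [1]. With instantaneous synapses, spikes can be read as greedy descent steps [2, 4], and rates have been proved for least squares and basis pursuit [5, 12]. The results of [5] require a regularity condition on the dictionary and a spike size that is small in terms of it.

This paper settles the rate of S-LCA, with unit spikes and any synaptic time constant. The contributions are the following.

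- We give explicit bounds on the objective gap and the number of spikes for every dictionary (Thm. 4.2). In particular, S-LCA converges with excitatory synapses and no cap on the firing rates.
- We prove faster rates on every fixed instance, without uniqueness or strict complementarity (Thm. 4.3). Their constants are polynomial on nondegenerate instances (Thm. 4.4).
- We prove matching worst-case lower bounds, including the logarithmic factor (Thm. 5.1).

| Readout | Worst-case gap | Gap, fixed instance | Distance, fixed instance |
|---|---|---|---|
| Rate over $[0,t]$ | $\Theta(\log t/t)$ | $\mathcal O(1/t)$ | $\mathcal O(1/t)$, sharp |
| Rate over $(t/2,t]$ | $\Theta(1/t)$ | $\mathcal O(1/t^2)$, sharp | $\mathcal O(1/t)$, sharp |

The analysis rests on one observation. Extrapolate a neuron's potential linearly by one synaptic time constant. The result depends only on the time and the spike counts, as if the synapses were instantaneous. Since a neuron reaches its threshold from below, the extrapolated potential is at or above threshold at every spike. This permits a quadratic drift argument of the kind used for virtual queues [14].

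Two further tools have earlier sources. Thm. 4.3 uses a variable-step form of the perceptron cycling theorem [3], which we prove with a potential related to the convex sets of [8]. Thm. 4.4 uses a device from the dual-variable analysis of [23], in which a potential is split into two parts and either part, when large, forces a negative drift.

## 2. Problem Formulation

We are given a dictionary $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$, a signal $s\in\mathbb R^M\setminus\{0\}$ and a weight $\lambda>0$. The problem is

$$\min_{a\ge 0}\ F(a):=\tfrac12\|s-\Phi a\|^2+\lambda\|a\|_1.\tag{2.1}$$

Neuron $i$ is responsible for the coefficient $a_i$ and communicates only by spikes. Let $n_i(t)$ be its number of spikes in $[0,t]$.

**Assumption 1 (Normalized Atoms).** $\|\phi_i\|=1$ for all $i$.

This is the usual normalization for the LCA. Atoms may have entries of either sign, and may be linearly dependent or repeated.

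**Remark 1 (Signed Coefficients).** The unconstrained Lasso is (2.1) with the dictionary $[\Phi,-\Phi]$, so all our upper bounds apply to it.

**Notations.** Let $G=\Phi^\top\Phi$, $W=G-I$ and $c=\Phi^\top s-\lambda\mathbf 1$. Thus $W$ has zero diagonal and $|W_{ij}|\le1$. Fix any minimizer $a^\star$ of (2.1), and let $A=\|a^\star\|_1$. We write $[x]^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. All proofs are in the appendices.

## 3. Preliminaries

### 3.1. Performance metric

We consider the full and the windowed firing rate,

$$\bar a(t)=\frac{n(t)}{t},\qquad \hat a(t)=\frac{n(t)-n(t/2)}{t/2}.$$

Accuracy is measured by $\operatorname{gap}(a)=F(a)-F(a^\star)$ and by the Euclidean distance $\operatorname{dist}(a)$ to the set of minimizers. Communication is measured by the total spike count $\|n(t)\|_1$.

### 3.2. Optimality conditions

Define the optimal residual and the dual slack by

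$$\omega=s-\Phi a^\star,\qquad \delta=\lambda\mathbf 1-\Phi^\top\omega=Ga^\star-c.$$

**Lemma 3.1.** *We have $\delta\ge0$, $\delta^\top a^\star=0$, $\langle\omega,\Phi a^\star\rangle=\lambda A$ and $\max\{\|\Phi a^\star\|,\|\omega\|\}\le\|s\|$. For every $a\ge0$,*

$$\operatorname{gap}(a)=\tfrac12\|\Phi(a-a^\star)\|^2+\delta^\top a,\tag{3.1}$$

$$\lambda(\|a\|_1-A)=\delta^\top a+\langle\omega,\Phi(a-a^\star)\rangle.\tag{3.2}$$

The gap therefore has two sources: the reconstruction error, and the spikes of neurons with positive slack.

## 4. Algorithm and Theoretical Guarantees

Neuron $i$ has a potential $v_i$, a synaptic trace $r_i$ and a net current $\mu_i$. The synaptic time constant is $\tau>0$. Alg. 1 with $\tau=1$ is the network analyzed in [20].

> **Algorithm 1: Spiking Locally Competitive Algorithm (S-LCA).**
>
> 1. Start from $v=r=n=0$.
> 2. **Integration.** Between spikes, $\ \dot v=\mu:=c-Wr/\tau\ $ and $\ \dot r=-r/\tau$.
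> 3. **Firing.** When $v_i$ reaches $1$, reset $v_i$ to $0$ and increase $r_i$ and $n_i$ by $1$.

**Remark 2 (Simultaneous Spikes).** We cover two rules for ties, which agree when there are none.

- Under the *parallel rule*, all neurons at threshold fire together, in one *event*.
- Under the *serial rule*, as long as some neuron has $v_i=1$ and $\mu_i\ge0$, one such neuron fires and the currents are updated. Each spike is its own event.

Let $\kappa\ge1$ be such that the set $E$ of neurons firing in any event satisfies

$$\Big\|\sum_{i\in E}\phi_i\Big\|^2\le\kappa|E|.\tag{4.1}$$

One can take $\kappa=1$ under the serial rule or in the absence of ties, and $\kappa=\|G\|$ always.

Throughout, $T:=t+\tau$. Define the *extrapolated potential* $u$ and the *accumulated error* $z$ by

$$u=v+\tau\mu,\qquad z=\Phi(Ta^\star-n).$$

**Lemma 4.1.** *Under either rule, $v\le\mathbf 1$ and every bounded time interval contains finitely many events. Moreover:*

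1. *$u=Tc-Gn$. Equivalently, $u_i=\langle\phi_i,z\rangle-T\delta_i$.*
2. *If neuron $i$ fires in an event, then $u_i\ge1$ just before that event.*
3. *$\tau n_i(t)\le\int_0^t[u_i]^+$ and $\int_0^tu_i\le T+\tau n_i(t)$.*

**Remark 3 (Descent Interpretation).** By parts 1 and 2, a single spike lowers $\frac12n^\top Gn-Tc^\top n$ by at least $\frac12$. Up to a term independent of $n$, this quantity is $T^2F(n/T)$. So a single spike is a descent step however slow the synapses are.

### 4.1. Bounding the objective gap and the spike count

Set

$$\beta=\tau\|a^\star\|_\infty,\qquad\gamma=[\beta+\kappa/2-1]^+,\qquad Q=\|s\|+[\kappa/2-1]^+N/\tau,$$

$$C_1=2(1+\gamma)A,\qquad C_2=(\tau^2+6\gamma^2/\lambda^2)\,Q^2.$$

Here $\beta$ is the largest optimal firing rate, measured in spikes per synaptic time constant.

**Theorem 4.2.** *Let Assumption 1 hold, and define*

$$U(t)=C_1T+C_2,\qquad L(t)=C_1\big(1+\ln(T/\tau)\big)+C_2/\tau.$$

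*For every $t>0$:*

1. *$\operatorname{gap}(\hat a(t))\le 16\,U(t)/t^2$.*
2. *$\operatorname{gap}(\bar a(t))\le L(t)/t+3\,U(t)/t^2$.*
3. *$\|n(t)\|_1\le AT+\big(L(t)+\|s\|\sqrt{2U(t)}\big)/\lambda$. If $\kappa=1$ and $\beta\le1/4$, then also $\|n(t)\|_1\le4AT+2\tau^2\|s\|^2$.*

For $\kappa\le2$, these bounds involve neither $N$, $M$ nor any singular value of $\Phi$. For $\kappa=1$ and $\beta\le1/4$, the dependence on $\lambda$ disappears as well. In that case, the windowed rate is $\varepsilon$-optimal at time

$$t=\max\{\tau,\ 128A/\varepsilon,\ 6\tau\|s\|/\sqrt\varepsilon\},$$

after $\mathcal O(A^2/\varepsilon+\tau A+\tau^2\|s\|^2)$ spikes.

**Remark 4.** Under the parallel rule, some dependence on $\kappa$ is necessary. Take $N$ copies of an atom $\phi$ and $s=(\lambda+A)\phi$. All neurons fire at $t=1/A$, when the gap of $\bar a$ is $(N-1)^2A^2/2$.

### 4.2. Exact rates on every instance

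The proof of Thm. 4.2 allows $\|z\|$ to grow like $\sqrt t$. On a fixed instance, it is in fact bounded.

**Theorem 4.3.** *Let Assumption 1 hold. Under either rule, $R:=\sup\|z\|$, taken over the whole trajectory, is finite. Consequently:*

1. *A neuron with $\delta_i>0$ never fires after time $R/\delta_i$.*
2. *$\operatorname{dist}(\bar a(t))$, $\operatorname{dist}(\hat a(t))$ and $\operatorname{gap}(\bar a(t))$ are $\mathcal O(1/t)$. For all large $t$, $\operatorname{gap}(\hat a(t))\le8R^2/t^2$.*
3. *If $a^\star\neq0$, each of $t\operatorname{dist}(\bar a(t))$, $t\operatorname{dist}(\hat a(t))$ and $t^2\operatorname{gap}(\hat a(t))$ has a positive limit superior.*

### 4.3. Conditional polynomial bounds

Our bound on $R$ can be exponential in the rank of $\Phi$. The next condition gives polynomial constants. Let $S$ be the support of $a^\star$, let $k=|S|\ge1$, and let $a_{\min}=\min_{i\in S}a^\star_i$.

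**Condition 1.** The atoms in $S$ are linearly independent, with smallest singular value $\sigma>0$. There is $\delta_{\min}>0$ such that $\delta_i\ge\delta_{\min}$ for all $i\notin S$.

These are the two properties certified by the standard support-recovery analysis of the Lasso [22].

**Theorem 4.4.** *Let Assumption 1 and Condition 1 hold, and set $B=(1+\gamma+\tau a_{\min}\sqrt k)A$.*

1. *No neuron outside $S$ fires at or after time $t_1=2C_1/\delta_{\min}^2+\sqrt{2C_2}/\delta_{\min}$.*
2. *There is a time $t_2$, bounded by a universal polynomial in $\tau,\kappa,Q,A,1/\lambda,1/\sigma,1/a_{\min},1/\delta_{\min}$, such that for $t\ge2t_2$,*

$$\|\hat a(t)-a^\star\|\le\frac{18B}{a_{\min}\sigma^2\,t},\qquad\operatorname{gap}(\hat a(t))\le\frac{160B^2}{a_{\min}^2\sigma^2\,t^2}.$$

## 5. Lower Bounds

The orders in Thm. 4.2 cannot be improved, even for purely inhibitory networks.

**Theorem 5.1.** *Let $0<A\le1/(40\tau)$, $t\ge3/A$ and $K\in\mathbb N$. Each statement below holds on some instance with $W\ge0$ entrywise, $\|a^\star\|_1=A$ and $\|s\|\le3A$, under either rule.*

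1. *$\operatorname{gap}(\bar a(t))\ge\dfrac{A\ln(At/3)}{100\,t}$.*
2. *$\operatorname{gap}(\hat a(t))\ge\dfrac{A}{4t}$.*
3. *Every $a\ge0$ with at most $K$ nonzero entries has $\operatorname{gap}(a)\ge\dfrac{A^2}{8K}$.*

On this class of instances, the serial rule has $\gamma=0$, $C_1=2A$ and $C_2\le9\tau^2A^2$. For fixed $A$ and $\tau$, its worst-case gaps are therefore $\Theta(\log t/t)$ and $\Theta(1/t)$. The hard instances depend on $t$, as Thm. 4.3 requires.

Part 3 is the standard sparsity lower bound [13]. It shows that the order $A^2/\varepsilon$ of the spike count is optimal among all networks whose output is supported on the neurons that fired.

Logarithmic factors also arise from uniform averaging in the Frank–Wolfe method [9] and in stochastic gradient descent, where suffix averaging removes them [10, 16]. In part 1, the factor comes from a chain of slightly suboptimal neurons, each of which gives the next a head start.

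## 6. Conclusion and Future Work

We have determined the convergence rate of S-LCA for arbitrary normalized dictionaries, both in the worst case and on each fixed instance. The results also quantify the benefit of discarding early spikes, which removes a logarithm in the worst case and gives a $1/t^2$ gap on a fixed instance.

Our analysis concerns the continuous-time network of [20]. Clocked implementations with finite precision are not covered. We also do not know whether the factor $1+\gamma$ in $C_1$ must grow with $\beta$.

## Appendix A. Proof of Thm. 4.2

We first prove the two lemmas of the main text, and then bound both sources of the gap with one potential. The bounds on the state at time $t$ in Lem. 4.1 and Section A.1 also hold just before each event at time $t$, with the same proofs.

*Proof of Lem. 3.1.* On the nonnegative orthant,

$$F(a)=\tfrac12a^\top Ga-c^\top a+\tfrac12\|s\|^2.$$

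The gradient of this quadratic at $a^\star$ is $\delta$, so optimality gives $\delta\ge0$ and $\delta^\top a^\star=0$. Expanding around $a^\star$ gives (3.1).

Next, $\lambda\mathbf 1=\delta+\Phi^\top\omega$ gives $\lambda\|a\|_1=\delta^\top a+\langle\omega,\Phi a\rangle$. At $a=a^\star$ this reads $\lambda A=\langle\omega,\Phi a^\star\rangle$, and subtracting gives (3.2). The norm bounds follow from $\|s\|^2=\|\Phi a^\star\|^2+2\lambda A+\|\omega\|^2$. ∎

*Proof of Lem. 4.1.* We work on the maximal time interval on which events do not accumulate, and show at the end that it is $[0,\infty)$.

After the events at a given time, any neuron still at threshold has negative current. Hence $v\le\mathbf 1$.

The vectors $y:=n-r$ and $v+n$ are unchanged by events. Between events, $\dot y=r/\tau$ and $\frac{d}{dt}(v+n)=c-W\dot y$. Therefore

$$v=tc-n-Wy=tc-Gn+Wr.\tag{A.1}$$

Adding $\tau\mu=\tau c-Wr$ gives $u=Tc-Gn$. Substituting $c=Ga^\star-\delta$ completes part 1.

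Under the parallel rule, a firing neuron has reached $1$ from below, so its current just before the event is nonnegative. Under the serial rule, this holds by definition. In both cases $u_i=1+\tau\mu_i\ge1$, which is part 2.

Between events, the definition of $u$ gives

$$\tau\dot v_i=u_i-v_i.\tag{A.2}$$

Each spike of neuron $i$ ends an interval in which $v_i$ moves from $0$ to $1$ while staying nonnegative. These intervals have disjoint interiors, and $\tau\dot v_i\le[u_i]^+$ on them. This proves the first inequality of part 3. The second follows from

$$\int_0^tu_i=\int_0^tv_i+\tau\big(v_i(t)+n_i(t)\big)\le t+\tau+\tau n_i(t).$$

Finally, part 1 gives $[u_i]^+\le T\|c\|_\infty+\|n\|_1$. By part 3 and Grönwall's inequality, $\|n\|_1$ is bounded on bounded intervals. So events cannot accumulate. ∎

### A.1. Bounding the accumulated error

List the spikes as pairs $(i_j,t_j)$ of neuron and time, and define

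$$V(t)=\tfrac12\|z(t)\|^2,\qquad D(t)=\sum_{t_j\le t}(t_j+\tau)\,\delta_{i_j}.$$

Since $\frac1{t_j+\tau}=\frac1T+\int_{t_j}^t\frac{dt'}{(t'+\tau)^2}$, we have

$$\delta^\top n(t)=\frac{D(t)}{T}+\int_0^t\frac{D(t')}{(t'+\tau)^2}\,dt'.\tag{A.3}$$

Applying (3.2) to $a=n/T$ gives

$$\|n\|_1\le AT+\frac{\delta^\top n+\|s\|\|z\|}{\lambda}.\tag{A.4}$$

**Lemma A.1 (Drift).** *For all $t\ge0$,*

$$V+D\le\tfrac12\tau^2\|s\|^2+\int_0^t\langle\Phi a^\star,z\rangle+(\kappa/2-1)\|n\|_1,\tag{A.5}$$

$$V+D\le\tfrac12\tau^2\|s\|^2+AT+(\beta+\kappa/2-1)\|n\|_1.\tag{A.6}$$

*Proof.* Initially $z=\tau\Phi a^\star$, so $V(0)\le\frac12\tau^2\|s\|^2$. Between events, $\dot V=\langle\Phi a^\star,z\rangle$ and $D$ is constant. At an event $E$, Lem. 4.1 and (4.1) give

$$\Delta(V+D)=-\sum_{i\in E}u_i+\tfrac12\Big\|\sum_{i\in E}\phi_i\Big\|^2\le(\kappa/2-1)|E|.$$

Summing proves (A.5). Since $\delta^\top a^\star=0$, we have $\langle\Phi a^\star,z\rangle=\sum_ia^\star_iu_i$. By Lem. 4.1(3), its integral is at most $AT+\beta\|n\|_1$, which proves (A.6). ∎

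To absorb the last term of (A.6), we need a rough bound for early times.

**Lemma A.2.** *For all $t\ge0$, $\delta^\top n(t)\le Q^2T$.*

*Proof.* Since $[u_i]^+\le\|z\|$, Lem. 4.1(3) gives $\|n\|_1\le\frac N\tau\int_0^t\|z\|$. So (A.5) implies

$$V+D\le Y:=\tfrac12\tau^2Q^2+Q\int_0^t\|z\|.$$

Between events, $\dot Y=Q\|z\|\le Q\sqrt{2Y}$, and hence $\sqrt{2Y}\le QT$. Thus $D\le Q^2T^2/2$, and (A.3) gives the claim. ∎

**Lemma A.3.** *For all $t\ge0$, $V(t)+D(t)\le U(t)$ and $\delta^\top n(t)\le L(t)$.*

*Proof.* Let $\ell=\gamma/\lambda$. By (A.6) and (A.4),

$$V+D\le\tfrac12\tau^2Q^2+(1+\gamma)AT+\ell\,\delta^\top n+\ell Q\|z\|.$$

The last term is at most $V/2+\ell^2Q^2$. In the term $\ell\,\delta^\top n$, the spikes with $t_j+\tau>2\ell$ contribute at most $D/2$. The other spikes contribute at most $2\ell^2Q^2$ by Lem. A.2. Hence

$$\tfrac12(V+D)\le(1+\gamma)AT+\big(\tfrac12\tau^2+3\ell^2\big)Q^2=\tfrac12U(t).$$

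Inserting $D\le U$ into (A.3) gives

$$\delta^\top n\le C_1+\frac{C_2}{T}+C_1\ln\frac T\tau+C_2\Big(\frac1\tau-\frac1T\Big)=L(t).\qquad∎$$

### A.2. Main proof of Thm. 4.2

The two readouts satisfy

$$\Phi(\hat a(t)-a^\star)=\frac{2\big(z(t/2)-z(t)\big)}{t},\qquad\Phi(\bar a(t)-a^\star)=\frac{\tau\Phi a^\star-z(t)}{t}.\tag{A.7}$$

Every spike counted by $\hat a(t)$ has $t_j+\tau\ge t/2$, so $\delta^\top\hat a(t)\le4D(t)/t^2$. By (3.1) and Lem. A.3,

$$\operatorname{gap}(\hat a(t))\le\frac{8V(t/2)+8V(t)+4D(t)}{t^2}\le\frac{16U(t)}{t^2}.$$

Similarly, using $\tau^2\|s\|^2\le U(t)$,

$$\operatorname{gap}(\bar a(t))\le\frac{\tau^2\|s\|^2+2V(t)}{t^2}+\frac{\delta^\top n(t)}{t}\le\frac{3U(t)}{t^2}+\frac{L(t)}t.$$

The first spike bound follows from (A.4) and Lem. A.3. The second follows from (A.6), because then $\beta+\kappa/2-1\le-1/4$ and $V+D\ge0$. ∎

## Appendix B. Proof of Thm. 4.3

We first show that a sequence stays bounded if it moves along atoms and never starts a step that points strongly away from the origin. We then approximate $z$ by such a sequence.

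**Lemma B.1 (Cycling).** *There is a constant $\Gamma$, depending only on $\Phi$, with the following property. Let $\Lambda>0$ and $x_{j+1}=x_j+\theta_j\psi_j$, where*

$$\psi_j\in\{\pm\phi_1,\dots,\pm\phi_N\},\qquad0\le\theta_j\le\Lambda,\qquad\langle\psi_j,x_j\rangle\le\Lambda,\qquad\|x_0\|\le\Lambda.$$

*Then $\|x_j\|\le\Gamma\Lambda$ for all $j$.*

*Proof.* By scaling, take $\Lambda=1$. Join consecutive points by segments. The resulting path $x$ moves with a velocity $\psi\in\{\pm\phi_i\}$ that satisfies $\langle\psi,x\rangle\le2$.

Let $\mathcal F$ be the finite family of subspaces spanned by sets of atoms, including $\{0\}$. For $X\in\mathcal F$, let $P_X$ and $P_X^\perp$ be the orthogonal projections onto $X$ and its complement. Let $\eta>0$ be the least value of $\|P_X^\perp\phi_i\|$ over $X\in\mathcal F$ and $\phi_i\notin X$. Define

$$b_0=0,\qquad b_{d+1}=b_d+\frac{(3+\sqrt{b_d})^2}{\eta^2},\qquad\Omega(x)=\max_{X\in\mathcal F}\big\{\|P_X^\perp x\|^2+b_{\dim X}\big\}.$$

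Let $X$, of dimension $d$, attain the maximum at a point $x$ of the path. We claim that $\langle\psi,P_X^\perp x\rangle\le0$. This is clear if $\psi\in X$, so suppose $\psi\notin X$.

Comparing $X$ with $\{0\}$ gives $\|P_Xx\|\le\sqrt{b_d}$. Hence

$$\langle\psi,P_X^\perp x\rangle\le2+\sqrt{b_d}.$$

Comparing $X$ with $X+\operatorname{span}(\psi)$ gives

$$\frac{\langle\psi,P_X^\perp x\rangle^2}{\|P_X^\perp\psi\|^2}\ge b_{d+1}-b_d,\qquad\text{so}\qquad|\langle\psi,P_X^\perp x\rangle|\ge3+\sqrt{b_d}.$$

Together these force $\langle\psi,P_X^\perp x\rangle<0$, proving the claim.

Thus every maximizing term in $\Omega$ has a nonpositive right derivative along the path. Since $\Omega$ is continuous, it is nonincreasing along the path. Therefore

$$\|x_j\|^2\le\Omega(x_j)\le\Omega(x_0)\le1+b_{\operatorname{rank}\Phi}=:\Gamma^2.\qquad∎$$

Fix a horizon $t_0$. Let $R_0<\infty$ be the supremum of $\|z\|$ over all states up to time $t_0$, and set

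$$m=2+2\beta,\qquad h=2\tau\ln(e+R_0)\ge2\tau.$$

**Lemma B.2 (Response Time).** *Let $a^\star_i>0$. Then $v_i\ge-R_0$ on $[0,t_0]$. If $u_i>m$ at all non-event times of a window $(t',t'+h]\subset[0,t_0]$, then neuron $i$ fires at least $a_i^\star h$ times in that window.*

*Proof.* Here $\delta_i=0$, so $u_i\ge-R_0$. The potential starts at $0$ and is reset to $0$, so (A.2) gives $v_i\ge-R_0$.

In the window, $\tau\dot v_i\ge m-v_i$. So $v_i$ becomes nonnegative within time $\tau\ln(1+R_0/m)\le h/2$, and it stays nonnegative afterwards. Over the second half of the window, $v_i+n_i$ increases by at least

$$\frac h2\cdot\frac{m-1}{\tau}=\frac h{2\tau}+h\|a^\star\|_\infty\ge1+a_i^\star h,$$

while $v_i$ increases by at most $1$. ∎

### B.1. Main proof of Thm. 4.3

**Boundedness.** The vector $z$ moves continuously with velocity $\sum_ia_i^\star\phi_i$, and takes a step $-\phi_i$ at each spike of neuron $i$. We replace the continuous motion by steps.

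Cut $(0,t_0]$ into windows of length $h$, with possibly a shorter last one. In each full window, treat each $i$ with $a_i^\star>0$ as follows.

- **Case 1: $u_i\le m$ at some non-event time.** Insert the step $+a_i^\star h\,\phi_i$ at one such time. Keep the spike steps of neuron $i$.
- **Case 2: otherwise.** By Lem. B.2, the neuron fires $\nu\ge a_i^\star h$ times. Replace each of these steps by $-(1-a_i^\star h/\nu)\phi_i$.

Keep all other spike steps, including those in the shorter window. Apply the steps in chronological order, starting from $x_0=z(0)$. Events at equal times keep their order. Steps within one event, and inserted steps at equal times, are ordered arbitrarily.

The resulting sequence agrees with $z$ at the end of each full window. Inside a window, the two coefficients of $\phi_i$ differ by at most $a_i^\star h$, plus at most $1$ while an event is partly processed. So the sequence stays within $Ah+N$ of $z$, where during an event we compare with the state just before it.

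At a spike step, $\langle-\phi_i,z\rangle\le-1$ by Lem. 4.1. At an inserted step, $\langle\phi_i,z\rangle=u_i\le m$. All steps have length at most $\max\{1,Ah\}$, and $\|x_0\|\le\tau A\le Ah$. Hence Lem. B.1 applies with $\Lambda=m+N+Ah$, and

$$R_0\le(\Gamma+1)\big(2+2\beta+N+2\tau A\ln(e+R_0)\big).$$

The right side grows only logarithmically in $R_0$, and its constants do not depend on $t_0$. So $R_0$ is bounded uniformly in $t_0$, which proves $R<\infty$.

**Part 1.** By Lem. 4.1, a spike of neuron $i$ requires $1+T\delta_i\le\langle\phi_i,z\rangle\le R$.

**Part 2.** By part 1, $\delta^\top n(t)$ is bounded, and $\delta^\top\hat a(t)=0$ for large $t$. The gap bounds follow from (3.1) and (A.7).

For the distances, we use Hoffman's bound [11]: the distance from $x$ to a nonempty polyhedron $\{x:Cx\le d\}$ is at most a constant, independent of $x$, times $\|[Cx-d]^+\|$. By (3.1), the solution set is the polyhedron

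$$\{a\ge0:\ \Phi a=\Phi a^\star,\ \delta^\top a=0\}.$$

So $\operatorname{dist}(a)=\mathcal O(\|\Phi(a-a^\star)\|+\delta^\top a)$ for $a\ge0$, and this is $\mathcal O(1/t)$ for both readouts.

**Part 3.** Lem. 3.1 gives $\Phi a^\star\ne0$. By (A.4), there are $\mathcal O(t)$ events up to time $2t$. Hence, for all large $t$, the interval $[t,2t]$ contains a subinterval of a fixed positive length on which both numerators in (A.7) are affine, with slope $-\Phi a^\star$.

Each numerator therefore has norm at least a fixed positive constant somewhere in $[t,2t]$. The claims follow from (3.1) and $\operatorname{dist}(a)\ge\|\Phi(a-a^\star)\|/\|\Phi\|$. ∎

## Appendix C. Proof of Thm. 4.4

**Part 1.** By Lem. 4.1 and Lem. A.3, a spike outside $S$ requires

$$T^2\delta_{\min}^2\le\|z\|^2\le2C_1T+2C_2.$$

This implies $t<T\le t_1$.

**Part 2.** Let $\theta=\tau a_{\min}\sqrt k$ and $\rho=a_{\min}\sigma$, so that $B=(1+\gamma+\theta)A$. Let $P$ be the orthogonal projection onto the span of the atoms in $S$. Let $q$ be the vector in this span with $\langle\phi_i,q\rangle=\gamma+\theta$ for all $i\in S$.

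For $t\ge t_1$, consider the potential $\Psi=\Psi_1+\Psi_2$ with nonnegative parts

$$\Psi_1=\tfrac12\|Pz+q\|^2,\qquad\Psi_2=\tau\sum_{i\in S}a_i^\star(1-v_i)+\theta\|r\|_1.$$

Every event now has $E\subset S$. By Lem. 4.1,

$$\Delta\Psi_1\le(\kappa/2-1-\gamma-\theta)|E|,\qquad\Delta\Psi_2\le(\beta+\theta)|E|.$$

By the definition of $\gamma$, the potential $\Psi$ never jumps upward. Between events, (A.2) gives

$$\dot\Psi=\sum_{i\in S}a_i^\star(u_i+\gamma+\theta)-\sum_{i\in S}a_i^\star(u_i-v_i)-\frac\theta\tau\|r\|_1=B-\frac{\Psi_2}{\tau}.\tag{C.1}$$

Next we relate the two parts. For $i\in S$, we have $u_i=v_i+\tau c_i-(Wr)_i$, with $|c_i|=|\langle\phi_i,\Phi a^\star\rangle|\le A$ and $|(Wr)_i|\le\|r\|_1$. Hence

$$\sigma\|Pz+q\|\le\|u_S+(\gamma+\theta)\mathbf 1\|\le\sum_{i\in S}(1-v_i)+\sqrt k\,\|r\|_1+\sqrt k\,(1+\gamma+\theta+\tau A).$$

Multiplying by $a_{\min}$, and using $a_{\min}\sqrt k\le A$ and $\theta A\le B$, we obtain

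$$\rho\sqrt{2\Psi_1}\le\Psi_2/\tau+2B.\tag{C.2}$$

Set $H_1=8B^2/\rho^2$ and $H_2=2\tau B$, and suppose that $\Psi\ge H_1+H_2$.

- **Case 1: $\Psi_2\ge H_2$.** Then (C.1) gives $\dot\Psi\le-B$.
- **Case 2: $\Psi_1\ge H_1$.** Then (C.2) gives $\Psi_2/\tau\ge2B$, and again $\dot\Psi\le-B$.

It follows that $\Psi\le H_1+H_2$ at all times from $t_2:=t_1+\Psi(t_1)/B$ on. Since $\sigma\le1$, we have $\tau\rho^2\le\theta A\le B$, so $H_1+H_2\le10B^2/\rho^2$. Thus $\|Pz+q\|\le\sqrt{20}\,B/\rho$ from time $t_2$ on.

For $t\ge2t_2$, the readout $\hat a(t)$ is supported in $S$. By (A.7),

$$\sigma\|\hat a(t)-a^\star\|\le\|\Phi(\hat a(t)-a^\star)\|=\frac2t\|Pz(t/2)-Pz(t)\|\le\frac{4\sqrt{20}\,B}{\rho\,t}.$$

Together with (3.1), this gives both stated bounds.

It remains to bound $t_2$. Let $R_1=\sqrt{2U(t_1)}$ and $T_1=t_1+\tau$. As in Lem. B.2, $v_i(t_1)\ge-R_1$ for $i\in S$. Also $\|q\|\le(\gamma+\theta)\sqrt k/\sigma$ and $\|r\|_1\le\|n\|_1$. By (A.4) and Lem. A.2,

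$$\Psi(t_1)\le\tfrac12\Big(R_1+\frac{(\gamma+\theta)\sqrt k}{\sigma}\Big)^2+\tau A(1+R_1)+\theta\Big(AT_1+\frac{Q^2T_1+QR_1}{\lambda}\Big).$$

Since $k\le A/a_{\min}$, $\gamma\le\tau A+\kappa$, $\theta\le\tau A$ and $1/B\le1/a_{\min}$, the time $t_2$ is polynomially bounded as claimed. ∎

## Appendix D. Proof of Thm. 5.1

### D.1. A chain that attains the logarithm

**The instance.** Let $J=\lfloor At/1.2\rfloor\ge2$. Take orthonormal vectors $e_0,e_1,e_2,g_1,\dots,g_J,f_1,\dots,f_J$, and set $g_0=0$. The neurons are $+$, $-$ and $1,\dots,J$, with atoms

$$\phi_\pm=\frac{e_0}{\sqrt2}+\frac{e_1}2\pm\frac{e_2}2,\qquad\phi_j=(1-\epsilon_j)\frac{e_0}{\sqrt2}+\xi_je_1+\frac{g_j-g_{j-1}}{\sqrt8}+p_jf_j.$$

Here $(\epsilon_1,\xi_1)=(0,\frac35)$, and $(\epsilon_j,\xi_j)=(\frac1{100j},\frac12)$ for $j\ge2$. The first three terms of $\phi_j$ have total squared norm at most $1$, and $p_j\ge0$ is chosen so that $\|\phi_j\|=1$. We also write $(\epsilon_\pm,\xi_\pm)=(0,\frac12)$. Let

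$$\lambda=A,\qquad s=A\Big(\frac{3e_0}{\sqrt2}+\frac{e_1}2\Big),$$

so that $\|s\|\le3A$.

Put $a^\star_\pm=A/2$ and $a_j^\star=0$. Then $\omega=\sqrt2Ae_0$ and $\delta_i=A\epsilon_i$. The slack is nonnegative and vanishes on the support, so $a^\star$ is optimal.

For any neuron $i$ and any chain neuron $l\neq i$,

$$c_i=\frac A2(1+\xi_i-3\epsilon_i),\qquad W_{il}=\frac{(1-\epsilon_i)(1-\epsilon_l)}2+\xi_i\xi_l-\frac18\,\mathbb 1\{i,l\text{ are consecutive in the chain}\}.$$

Also $W_{+-}=1/2$. So $W\ge0$, and no potential rises faster than $0.8A$.

**Claim.** For each $j\le J$, the first $j$ events are single spikes of neurons $1,\dots,j$, in this order. If $\vartheta_j$ is the time of the $j$-th event, all potentials are at most $0.97$ just after it. For $j\ge2$, $\vartheta_j\le1.2j/A$.

*Proof.* We use induction. Since $c_1=0.8A$ and all other $c_i\le0.75A$, neuron $1$ fires first. The other potentials are then at most $0.9375$.

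Let $j\ge2$ and assume the claim for $j-1$. Let $\vartheta$ be the next time a potential reaches $1$. This time exists, since otherwise $v_+\to\infty$. We have

$$\vartheta-\vartheta_{j-1}\ge\frac{0.03}{0.8A}\ge1.5\tau.$$

All quantities below are evaluated at time $\vartheta$, before firing. The vector $y=n-r$ has $y_l\in[0,1]$ for $1\le l<j$, with $y_{j-1}\ge1-e^{-1.5}\ge3/4$. Its other entries vanish. By (A.1), $v_+=v_-=w$, where

$$w=0.75A\vartheta-\sum_{l<j}\frac{1-\epsilon_l+\xi_l}{2}\,y_l.$$

Define also

$$b=1.5A\vartheta-\sum_{l<j}\frac{1-\epsilon_l}2\,y_l\ \ge\ w.$$

The inequality $w\le1$ gives

$$A\vartheta-\sum_{2\le l<j}y_l\le2.4.\tag{D.1}$$

Hence $A\vartheta\le j+0.4\le1.2j$, and $\epsilon_jb\le0.018$. Using (A.1) again, and (D.1) in the last line,

$$\begin{aligned}
v_j&=w-\epsilon_jb+y_{j-1}/8,\\
v_i&=w-\epsilon_ib&&(i>j),\\
v_i&=w-\epsilon_ib-1+\Big(\tfrac{(1-\epsilon_i)^2}2+\tfrac14\Big)y_i+\tfrac{y_{i-1}+y_{i+1}}8\ \le\ w-\epsilon_ib&&(2\le i<j),\\
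v_1&=w+0.05\Big(A\vartheta-\sum_{2\le l<j}y_l\Big)-1+0.8y_1+\tfrac{y_2}8\ \le\ w+0.045.
\end{aligned}$$

If $b<0$, then $w<0$ and $w-\epsilon_ib\le(1-\epsilon_i)b<0$. Every potential would be at most $1/8$, contradicting the choice of $\vartheta$. So $b\ge0$, and every potential other than $v_j$ is at most $w+0.045$. On the other hand,

$$v_j\ge w-0.018+3/32\ge w+0.075.$$

Therefore $v_j=1$ and all other potentials are at most $0.97$. This proves the claim. ∎

**Part 1.** By the claim, every chain neuron has fired by time $1.2J/A\le t$. By (3.1),

$$\operatorname{gap}(\bar a(t))\ge\frac{\delta^\top n(t)}t\ge\frac A{100t}\sum_{j=2}^J\frac1j\ge\frac A{100t}\ln\frac{J+1}2\ge\frac{A\ln(At/3)}{100t}.$$

### D.2. Orthonormal instances

Let $\Phi$ be the $N\times N$ identity, $\lambda=A/N$ and $s=2\lambda\mathbf 1$. Then $W=0$, $c=a^\star=\lambda\mathbf 1$, $\delta=0$ and $\|s\|\le2A$.

**Part 2.** Take $N=\lfloor At\rfloor+1\le2At$. Since $\lambda t<1$, no neuron has fired by time $t$. So

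$$\operatorname{gap}(\hat a(t))=\frac{A^2}{2N}\ge\frac A{4t}.$$

**Part 3.** Take $N=2K$. A vector with at most $K$ nonzero entries has at least $K$ zero entries. Each contributes $\lambda^2/2=A^2/(8K^2)$ to (3.1), so the gap is at least $A^2/(8K)$. ∎
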